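\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ActThr}{ActThr}
\DeclareMathOperator{\edim}{edim}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}_{\bd,r}}
\newcommand{\N}{\mathcal{N}}

\title{Activation degree thresholds of polynomial neural~networks by comparing degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Finkel, Rodriguez, Wu, and Yahl that a polynomial neural network without width-one bottlenecks has a neurovariety of the expected dimension once the activation degree is high. We write down integer weights at which the Jacobian has the expected rank, and we check this by comparing the degrees of the terms in one binomial expansion. The proof works whenever the activation degree is at least $2k-1$, where $k$ is the largest hidden width. It therefore gives the original quadratic bound on the activation degree threshold, as well as the optimal linear bound found later.
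\end{abstract}

\section*{Introduction}

A basic question about a neural network architecture is how many independent degrees of freedom its functions have. When the activation function is a power $t\mapsto t^r$, the functions computed by the network are dense in an algebraic variety, the neurovariety, and the question asks for its dimension. Each hidden neuron can be rescaled without changing the output. The dimension is thus at most the number of weights minus the number of hidden neurons.

Kileel, Trager, and Bruna \cite[Theorem 14]{KTB} showed that this count is attained for large $r$, assuming a conjecture on the linear independence of powers of polynomials; see also \cite[Conjecture 5.2]{KLW}. Finkel, Rodriguez, Wu, and Yahl \cite[Theorem 18]{FRWY} made the result unconditional, with a threshold quadratic in the largest hidden width $k$. Their proof runs through a Wronskian estimate going back to Newman and Slater \cite{NS} and a description of the general fiber of the complex parameter map. Cr\u{a}ciun \cite{Cra} derived the independence of powers from a generalization of Mason's theorem.

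Other work studies the Jacobian one layer at a time, as we will. Usevich, Borsoi, D\'erand, and Clausel \cite[Theorem 11 and Corollary 17]{UBDC} were the first to show that $r\ge 2k-1$ suffices. They reduce to two-layer networks by a localization theorem and then apply Kruskal-type uniqueness theorems. Kohn, Marchetti, Shabir, Shahverdi, and Wang \cite{KMSSW} use Mason's theorem to find all weights where the Jacobian drops rank, for $r$ exponential in the depth.

The closest predecessor of this note is the proof for $r\ge 2k-1$ by Massarenti and Mella \cite[Lemma 4.2, Proposition 4.4, and Theorem 4.5]{MM}. The idea of placing all neurons of a layer in one pencil appears there: the neurons are specialized to $x_0^n$, $x_1^n$, and $x_0^n+\lambda_jx_1^n$. This is arranged by letting only two neurons feed the next hidden layer, so the Jacobian is in general degenerate at those weights. The specialization instead serves to prove that certain recursively defined sums of subspaces are direct, by treating several types of monomials separately. That statement is transferred to general weights, where it is used to identify the kernel of the Jacobian with the rescaling directions.

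Two choices let us omit these steps. First, we make the rows of the hidden weight matrices sum to one. This removes the rescalings, and it forces the variation of every hidden neuron to vanish at $(1,\dots,1)$. Second, we use weights for which, after setting $x_0=1$, the neurons of each hidden layer form an arithmetic progression
\[
1,\quad 1+B,\quad 1+2B,\quad \dots
\]
and every neuron feeds the next layer. When a relation among the columns of the Jacobian is expanded in powers of $B$, the common zero makes its terms have distinct degrees. So the rank is found at these very weights, with no auxiliary subspaces, no cases, and no passage to general weights. The bound $2k-1$ is not new; the contribution is the proof. The only result it quotes is that the dimension of the image of a polynomial map can be read from its Jacobian.

Section~\ref{s:notation} fixes notation and states the theorem, and Section~\ref{s:high} proves it. Section~\ref{s:equi} shows that the same normalization gives the equi-width theorem of \cite{FRWY} in a few lines. Section~\ref{s:outlook} describes what the method leaves out.

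\section{Polynomial networks and their neurovarieties}\label{s:notation}

\subsection{Background}

Entries of vectors and matrices are indexed from $0$. We write $\one$ for an all-ones vector of any length and $\sigma$ for the map raising each entry of a vector to the $r$-th power.

\begin{definition}[Polynomial neural network]
Fix an \emph{architecture} $\bd=(d_0,\dots,d_L)$ and an integer \emph{activation degree} $r\ge1$. Given \emph{weights} $\bw=(W_1,\dots,W_L)$ with $W_\ell\in\R^{d_\ell\times d_{\ell-1}}$, and variables $x=(x_0,\dots,x_{d_0-1})^T$, put
\[
Q^{(1)}=W_1x,\qquad Q^{(\ell+1)}=W_{\ell+1}\,\sigma\big(Q^{(\ell)}\big).
\]
The entries of $Q^{(\ell)}$ are forms of degree $r^{\ell-1}$. For $\ell<L$ they are called \emph{hidden neurons}. The \emph{neurovariety} $\V$ is the Zariski closure of the image of the \emph{parameter map} $\Psi:\bw\mapsto Q^{(L)}$. It lies in the coefficient space $\R^M$, where $M=d_L\binom{r^{L-1}+d_0-1}{d_0-1}$.
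\end{definition}

\begin{definition}[Expected dimension]\label{def:edim}
We set $\edim\V=\min\{e,M\}$, where
\[
e=\sum_{\ell=1}^{L}d_\ell d_{\ell-1}-\sum_{\ell=1}^{L-1}d_\ell=d_L+\sum_{\ell=0}^{L-1}(d_\ell-1)d_{\ell+1}.
\]
\end{definition}

Call the weights \emph{normalized} if $W_\ell\one=\one$ for all $\ell<L$. Since $\sigma(\one)=\one$, this says exactly that every hidden neuron takes the value $1$ at $x=\one$. The normalized weights form an affine space $\N$ of dimension $e$.

A dot denotes the derivative at a point of $\N$ along a tangent vector $(\dot W_1,\dots,\dot W_L)$ of $\N$. The entries of $\dot Q^{(\ell)}$ are forms of degree $r^{\ell-1}$, possibly zero. For $\ell<L$, abbreviate $Q=Q^{(\ell)}$ and $W_{\ell+1}=(w_{ij})$. The chain rule and the normalization give
\begin{equation}\label{eq:chain}
\dot Q^{(\ell+1)}_i=\sum_{j=0}^{d_\ell-1}\Big(\dot w_{ij}\,Q_j^r+r\,Q_j^{r-1}\,w_{ij}\dot Q_j\Big),
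\qquad \dot Q_j(\one)=0.
\end{equation}

We use the following standard fact (see \cite[Section 2.8]{BCR} for the dimension theory). The Zariski closure of the image of a polynomial map $\R^e\to\R^M$ has dimension at most $e$, with equality if the differential is injective at some point. Together with the rescaling symmetry of \cite{KTB}, it gives a test for the expected dimension.

\begin{lemma}\label{lem:test}
Suppose that at some point of $\N$, every tangent vector of $\N$ satisfies
\begin{equation}\label{eq:step}
\dot Q^{(\ell+1)}=0\quad\Longrightarrow\quad \dot W_{\ell+1}=0\ \text{ and }\ \dot Q^{(\ell)}=0
\qquad(1\le\ell<L).
\end{equation}
Then $\dim\V=\edim\V=e$.
\end{lemma}

\begin{proof}
The weights for which no hidden neuron vanishes at $\one$ form a nonempty Zariski open set. For such weights let $D_\ell=\diag\big(Q^{(\ell)}(\one)\big)$ for $0<\ell<L$, and let $D_0$ and $D_L$ be identity matrices. Replacing each $W_\ell$ by $D_\ell^{-1}W_\ell D_{\ell-1}^{r}$ replaces $Q^{(\ell)}$ by $D_\ell^{-1}Q^{(\ell)}$, so it normalizes the weights and preserves the output. Hence $\V$ is the Zariski closure of $\Psi(\N)$.

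At the given point, if $\dot Q^{(L)}=0$, then \eqref{eq:step} yields in turn $\dot W_L=0,\dots,\dot W_2=0$, and finally $\dot W_1x=\dot Q^{(1)}=0$. The differential of $\Psi|_\N$ is therefore injective, and $\dim\V=e$. This forces $e\le M$, so $\edim\V=e$ as well.
\end{proof}

\subsection{Main result and an example}

\begin{definition}[\cite{FRWY}]
The \emph{activation degree threshold} $\ActThr(\bd)$ is the least integer $\tilde r\ge0$, if there is one, such that $\dim\V=\edim\V$ for every $r>\tilde r$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $d_0,\dots,d_{L-1}>1$, and suppose that $r\ge 2d_\ell-1$ for $1\le \ell<L$. Then
\[
\dim\V=\edim\V=d_L+\sum_{\ell=0}^{L-1}(d_\ell-1)d_{\ell+1}.
\]
In particular $\ActThr(\bd)$ exists, and for $L>1$,
\[
\ActThr(\bd)\le m-1,\qquad m:=2\max\{d_1,\dots,d_{L-1}\}-1.
\]
\end{theorem}

Since $m-1\le 6m^2-6m+1$, this contains the whole of \cite[Theorem 18]{FRWY}. The next example is not needed for the proof. It shows, by a bottleneck count of the kind used in \cite{KTB} and \cite[Definition 2.3]{MM}, that no better bound holds in terms of the largest hidden width alone.

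\begin{example}\label{ex:sharp}
Let $\bd=(3,2,k,1)$ with $k\ge2$, and let $r=2k-2$. Here $e=r+6$ and $M=\binom{r^2+2}{2}\ge e$. A normalized network has output $g\big(\sigma(W_1x)\big)$, where $g$ is a binary form of degree $r$ and $W_1$ has four free entries. So $\dim\V\le (r+1)+4<\edim\V$, and Theorem~\ref{thm:main} gives $\ActThr(\bd)=2k-2=m-1$.
\end{example}

\section{Expected dimension for high activation degree}\label{s:high}

We prove one lemma on powers of polynomials and then apply it to each layer.

\subsection{Powers of polynomials in arithmetic progression}

The lemma combines two classical devices, the uniqueness of expansion in powers of a polynomial and Hermite interpolation. Degree means total degree.

\begin{lemma}\label{lem:powers}
Let $B$ be a real multivariate polynomial of degree $n\ge1$, let $G_0,\dots,G_{k-1}$ be real polynomials of degree at most $n$, and suppose that $B$ and all $G_j$ vanish at $\one$. If $r\ge 2k-1$ and $a_0,\dots,a_{k-1}\in\R$ satisfy
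\begin{equation}\label{eq:relation}
\sum_{j=0}^{k-1}\Big(a_j(1+jB)^r+r(1+jB)^{r-1}G_j\Big)=0,
\end{equation}
then every $a_j$ and every $G_j$ is zero.
\end{lemma}

\begin{proof}
For $f\in\R[t]$ put $\Lambda(f)=\sum_j\big(a_jf(j)B+f'(j)G_j\big)$. Multiply \eqref{eq:relation} by $B$. By the identity $(1+tB)^r=\sum_s\binom rs B^st^s$ and its derivative in $t$, the result is
\[
\sum_{s=0}^{r}\binom rs B^s\,\Lambda(t^s)=0.
\]
Each $\Lambda(t^s)$ has degree at most $n$ and vanishes at $\one$, so it is not a nonzero constant. The $s$-th summand is therefore either zero or of degree in $[sn+1,\,sn+n]$. These intervals are disjoint, so every summand is zero. By linearity, $\Lambda(f)=0$ whenever $\deg f\le r$.

Fix $j$ and let $h=\prod_{i\ne j}(t-i)^2$, where $0\le i<k$. Then $h(j)\ne0$, and both $h$ and $(t-j)h$ have degree at most $2k-1\le r$. From $0=\Lambda\big((t-j)h\big)=h(j)G_j$ we get $G_j=0$, and then $0=\Lambda(h)=a_jh(j)B$ gives $a_j=0$.
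\end{proof}

\subsection{Deep networks at explicit weights}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W_L$ be the all-ones matrix, and for $\ell<L$ define $W_\ell$ by
\begin{equation}\label{eq:weights}
(W_\ell\,y)_i=y_0+i\sum_{j=1}^{d_{\ell-1}-1}(y_j-y_0),\qquad 0\le i<d_\ell .
\end{equation}
These weights are normalized. None of the matrices has a zero column, because for $\ell<L$ the first two rows of $W_\ell$ are $(1,0,\dots,0)$ and $(*,1,\dots,1)$.

Set $x_0=1$, which loses no information about forms of a given degree. By induction on $\ell$, the hidden neurons are $Q^{(\ell)}_j=1+jB_\ell$, where
\[
B_1=\sum_{j=1}^{d_0-1}(x_j-1),\qquad
B_{\ell+1}=\sum_{j=1}^{d_\ell-1}\big((1+jB_\ell)^r-1\big).
\]
Each $B_\ell$ vanishes at $\one$. The sums are nonempty, so $B_1$ has degree $1$, and $B_{\ell+1}$ is a polynomial of degree $r$ in $B_\ell$ with leading coefficient $\sum_j j^r>0$. Hence $\deg B_\ell=r^{\ell-1}$.

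Now suppose that $\dot Q^{(\ell+1)}=0$. For each $i$, equation \eqref{eq:chain} lets us apply Lemma~\ref{lem:powers} with
\[
k=d_\ell,\qquad n=r^{\ell-1},\qquad B=B_\ell,\qquad a_j=\dot w_{ij},\qquad G_j=w_{ij}\dot Q^{(\ell)}_j .
\]
Thus $\dot w_{ij}=0$ and $w_{ij}\dot Q^{(\ell)}_j=0$ for all $i$ and $j$. As $W_{\ell+1}$ has no zero column, $\dot Q^{(\ell)}=0$. This is \eqref{eq:step}, and Lemma~\ref{lem:test} completes the proof.
\end{proof}

\begin{remark}
The weights \eqref{eq:weights} do not depend on $r$, and the step for layer $\ell$ uses only the inequality $r\ge 2d_\ell-1$. If layer $\ell$ has its own activation degree $r_\ell\ge 2d_\ell-1$, the same proof applies with $r_1\cdots r_{\ell-1}$ in place of $r^{\ell-1}$. This is the generality of the dimension statements in \cite[Corollary 17]{UBDC} and \cite[Theorem 4.5]{MM}.
\end{remark}

\section{Equi-width architectures}\label{s:equi}

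When all widths agree, high degree is unnecessary. This was proved in \cite[Theorem 22]{FRWY} by determining the fiber through the identity weights. Lemma~\ref{lem:test} applies directly at the same weights.

\begin{theorem}
If $d_0=\dots=d_L=d$ and $r\ge2$, then $\dim\V=\edim\V=Ld^2-(L-1)d$.
\end{theorem}

\begin{proof}
Take every $W_\ell$ to be the identity matrix, and keep $x_0$ as a variable. These weights are normalized, and $Q^{(\ell)}_j=x_j^n$ with $n=r^{\ell-1}$. If $\dot Q^{(\ell+1)}=0$, then \eqref{eq:chain} reads
\[
\sum_j\dot w_{ij}\,x_j^{nr}+r\,x_i^{n(r-1)}\dot Q^{(\ell)}_i=0\qquad(0\le i<d).
\]
Setting $x_i=0$ gives $\dot w_{ij}=0$ for $j\ne i$. Evaluating at $x=\one$ then gives $\dot w_{ii}=0$, and so $\dot Q^{(\ell)}_i=0$. Thus \eqref{eq:step} holds.
\end{proof}

\section{Outlook}\label{s:outlook}

\subsubsection*{Fibers of the parameter map}

Our proof bypasses two intermediate results of \cite{FRWY} that have their own interest, and it does not reprove them. One is the linear independence of high powers of arbitrary pairwise non-proportional polynomials. The other is that, for high degree, general weights are determined by the output up to rescaling and permuting neurons. The latter is obtained for $r\ge 2k-1$ and $d_L\ge2$ in \cite[Theorem B]{MM}. It would be interesting to reach it by a degree comparison as well.

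\subsubsection*{Thresholds of individual architectures}

Example~\ref{ex:sharp} relies on a layer of width two, and the hidden matrices \eqref{eq:weights} have rank two. Architectures with wider bottlenecks admit smaller bounds \cite{UBDC}. Lemma~\ref{lem:test} holds for every architecture, so explicit weights of higher rank may give short proofs of those bounds too.

\begin{thebibliography}{9}

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Cra}
A.~Cr\u{a}ciun, \emph{Linear independence of powers for polynomials}, arXiv:2507.10163, 2025.

\bibitem{FRWY}
B.~Finkel, J.~I.~Rodriguez, C.~Wu, and T.~Yahl, \emph{Activation degree thresholds and expressiveness of polynomial neural networks}, Algebraic Statistics 16 (2025), 113--130. arXiv:2408.04569.

\bibitem{KTB}
J.~Kileel, M.~Trager, and J.~Bruna, \emph{On the expressive power of deep polynomial neural networks}, Advances in Neural Information Processing Systems 32, 2019. arXiv:1905.12207.

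\bibitem{KMSSW}
K.~Kohn, G.~L.~Marchetti, F.~Shabir, V.~Shahverdi, and W.~Wang, \emph{Singular learning and Occam's razor in deep monomial networks}, arXiv:2606.28464, 2026.

\bibitem{KLW}
K.~Kubjas, J.~Li, and M.~Wiesmann, \emph{Geometry of polynomial neural networks}, Algebraic Statistics 15 (2024), 295--328.

\bibitem{MM}
A.~Massarenti and M.~Mella, \emph{The Alexander--Hirschowitz theorem for neurovarieties}, arXiv:2511.19703, version of September 2026.

\bibitem{NS}
D.~J.~Newman and M.~Slater, \emph{Waring's problem for the ring of polynomials}, Journal of Number Theory 11 (1979), 477--487.

\bibitem{UBDC}
K.~Usevich, R.~Borsoi, C.~D\'erand, and M.~Clausel, \emph{Identifiability of deep polynomial neural networks}, Advances in Neural Information Processing Systems 38, 2025. arXiv:2506.17093.

\end{thebibliography}

\end{document}
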